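# Distribution-Free Gaussian Summaries for Massive Data: Optimal Rates beyond Berry–Esseen

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data unit holds $n$ i.i.d. observations from an unknown law. Its parameter $\vartheta$ has fixed dimension, lies in a known compact set, and solves a nondegenerate estimating equation that is analytic in the parameter. For any fixed $\epsilon>0$ we construct a randomized estimate $T$ and a matrix $V$ with two properties. With high probability, $V$ is at most $1+\epsilon$ times the usual sandwich covariance. Given $V$, the estimate is $\mathcal N(\vartheta,V)$ up to a small Hellinger error. This error is $O(n^{1-r/2})$ if the envelope of the estimating function has $r>2$ moments, stretched-exponential under Weibull tails, and exponential if the envelope is bounded. Already for the mean, the first rate and the exponents of the other two cannot be improved. Hence the reports of $M$ units can be made jointly Gaussian when $M=o(n^{r-2})$, and for exponentially many units in the bounded case.

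## Normality of the unit estimates is the weak link in combining massive data

**Example 1 (A network of hospitals).** Each of $M$ hospitals reports the mean cost of $n$ patients, with a standard error. Costs are skewed, so the two numbers are correlated, and the inverse-variance average has a bias of order $1/n$. Its standard error is of order $(Mn)^{-1/2}$. The bias therefore matters once $M\asymp n$, however light the tails are.

- Cheng (2016), in joint work with G. Cheng, analyzes a two-layer heterogeneity model by multiplying normal confidence distributions (CDs), one per unit, and adding the fusion penalty of Ma and Huang (2016).
  - The errors are specified only through two moments, so each CD is only asymptotically valid.
  - The talk names random design as its next goal.
- Summary statistics are known to match individual participant data (IPD) when units are few (Lin and Zeng, 2010; Liu *et al.*, 2015; Tang *et al.*, 2016). Averaging unit estimates meets a barrier at $M\asymp n$ (Rosenblatt and Nadler, 2016).
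- We ask how close to normal a unit can *make* its report, if it does not know the law of its data and will give up only a fraction $\epsilon$ of its precision.

Under conditions (C1)–(C3) below and for fixed $\epsilon$, we obtain the following. Here $H$ is the envelope of the estimating function.

| Tails | Hellinger error per unit | Units that can be combined |
|---|---|---|
| $\mathsf EH^r\le K$, $r>2$ | $O(n^{1-r/2})$ | $M=o(n^{r-2})$ |
| $\mathsf E\exp(H^a)\le K$, $a>0$ | $O(\exp\{-cn^{a/(a+2)}\})$ | $\log M\le cn^{a/(a+2)}$ |
| $H\le K$ | $O(e^{-cn})$ | $\log M\le cn$ |

**Outline.** 1. The Model. 2. Theoretical Properties. 3. Proofs. 4. Discussion.

## 1 The Model

### 1.1 Unit-level formulation

A unit observes $X_1,\dots,X_n$, i.i.d. from an unknown $P$. It knows a compact set $\Theta\subset\mathbb R^d$, a measurable estimating function $\psi$ with $d$ components, and constants $\rho,\kappa,K>0$. Let $\Theta^\rho$ be the open $\rho$-neighborhood of $\Theta$ in $\mathbb C^d$.

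- **(C1)** Each $\psi(x,\cdot)$ is holomorphic on $\Theta^\rho$, real at real points, and bounded in norm by a known $H(x)\ge1$.
- **(C2)** There is $\vartheta=\vartheta(P)\in\Theta$ with $\mathsf E\psi(X,\vartheta)=0$, and $|\mathsf E\psi(X,\theta)|\ge\kappa|\theta-\vartheta|$ for all real $\theta\in\Theta^\rho$.
- **(C3)** $\mathsf EH^2\le K$, and $\Omega=\mathsf E[\psi\psi^\top(X,\vartheta)]\succeq\kappa I$.

Let $\mathcal P$ be the class of such laws. Put
$$J=\mathsf E\nabla\psi(X,\vartheta),\qquad \Sigma(P)=J^{-1}\Omega J^{-\top}.$$
The singular values of $J$, $\Omega$ and $\Sigma$ are bounded away from $0$ and $\infty$ on $\mathcal P$. The sandwich matrix $\Sigma(P)$ is the semiparametric efficiency bound for $\vartheta(P)$ (Chamberlain, 1987).

We consider three subclasses of $\mathcal P$:
$$\mathcal P_r:\ \mathsf EH^r\le K,\qquad \mathcal W_a:\ \mathsf E\exp(H^a)\le K,\qquad \mathcal B:\ H\le K\text{ a.s.}$$

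**Example 2.** In the two-layer model with random design, condition on the random effect $u_i$. Put $v=(x^\top,z^\top)^\top$ and $\vartheta_i=(\beta,\theta_i+u_i)$, and take $\psi=v(y-v^\top\theta)$. With bounded covariates, the three subclasses are tail conditions on the errors, which may be skewed, discrete or heteroscedastic. Logistic regression with bounded covariates falls in $\mathcal B$, even when misspecified, provided (C2) and (C3) hold.

### 1.2 Oracular summaries

A *summary* is a pair $(T,V)$, with $T\in\mathbb R^d$ and $V\succ0$, computed from the sample and independent random numbers. Let $Q_P$ be its law. Let $Q_P^*$ be the law of the *oracular summary*
$$\big(\vartheta(P)+V^{1/2}Z,\;V\big),\qquad Z\sim\mathcal N(0,I)\text{ independent of }V.$$
For the oracular summary, $\mathcal N(T,V)$ is an exact CD.

Write $d_H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$, so that $d_H^2/2\le d_{TV}\le d_H$. We measure the failure of normality and of efficiency together:
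$$\operatorname{err}_\epsilon(P)=d_H^2(Q_P,Q_P^*)+\Pr\{nV\not\preceq(1+\epsilon)\Sigma(P)\}.$$

### 1.3 CD fusion for massive data

Given summaries $(T_i,V_i)$ from $M$ independent units, the CD fusion criterion is
$$\frac12\sum_{i=1}^M(T_i-\vartheta_i)^\top V_i^{-1}(T_i-\vartheta_i)+\sum_{i<j}p_\gamma(|\theta_i-\theta_j|;\lambda),\qquad\vartheta_i=(\beta,\theta_i).$$
For oracular summaries, its first term is the exact negative log-likelihood given the $V_i$, up to a constant. So if the real and oracular summaries are jointly close, every probability statement proved for Gaussian unit estimates carries over to the real ones.

## 2 Theoretical Properties

### 2.1 An intermediate summary

**Theorem 2.1 (Truncated summary).** *Assume (C1). There are $c,C>0$, depending only on $d,\Theta,\rho,\kappa,K$, with the following property. For all $n$, $\epsilon\in(0,1]$ and $B\ge1$, there is a summary such that*
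$$\operatorname{err}_\epsilon(P)\le C\exp(-c\epsilon^3n/B^2)+Cn\big(\mathsf E[H;H>B]\big)^2$$
*for every $P\in\mathcal P$ with $\mathsf E[H^2;H>B]\le c\epsilon$.*

Remarks on the construction:

- A normalized sum over a block of observations is nearly normal. We keep it with high probability. Otherwise we draw from exactly the part of the normal density that is missing.
- That missing part depends on the unknown $P$. We sample from it without estimating it, by using fresh observations as coin flips.
- Such repairs are rare and use about one block each, so they cost only a small fraction of the data.
- The coin flipping uses Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005) and the Poisson device for exponentials (Beskos *et al.*, 2006).

### 2.2 Optimal rates

**Theorem 2.2 (Upper bounds).** *Assume (C1), and fix $\epsilon\in(0,1]$, $r>2$ and $a>0$. For each class and each $n$ there is a summary with*
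$$\sup_{\mathcal P_r}\operatorname{err}_\epsilon\le Cn^{2-r},\qquad \sup_{\mathcal W_a}\operatorname{err}_\epsilon\le C\exp\{-cn^{a/(a+2)}\},\qquad \sup_{\mathcal B}\operatorname{err}_\epsilon\le Ce^{-c\epsilon^3n},$$
*respectively. The constants in the first two bounds may also depend on $\epsilon$ and on $r$ or $a$.*

**Theorem 2.3 (Lower bounds).** *Consider the mean: $d=1$, $\psi=x-\theta$, $\Theta=[-1,1]$, $\rho=1$ and $H=|x|+2$. Let $\kappa\le1/2$, and let $K$ be large enough in terms of $r$ or $a$. Fix any $\epsilon>0$. For all large $n$, every summary satisfies*
$$\sup_{\mathcal P_r}\operatorname{err}_\epsilon\ge cn^{2-r},\qquad \sup_{\mathcal W_a}\operatorname{err}_\epsilon\ge \exp\{-Cn^{a/(a+2)}\},\qquad \sup_{\mathcal B}\operatorname{err}_\epsilon\ge e^{-Cn},$$
*with constants depending on $\epsilon$ and on $r$ or $a$.*

Remarks on Theorems 2.2 and 2.3:

- The standardized mean is within $O(n^{1-r/2})$ of normal in Kolmogorov distance for $2<r\le3$ (Katz, 1963). For larger $r$, skewness holds the error at order $n^{-1/2}$. Theorem 2.2 continues the rate $n^{1-r/2}$ to every $r$, in a stronger metric, and even for discrete data.
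- Edgeworth corrections and the iterated bootstrap reach fixed polynomial orders under smoothness and moment conditions (Abramovitch and Singh, 1985; Hall, 1992). They correct a pivot or a critical value, and do not yield a pair $(T,V)$.
- Sub-Gaussian mean estimators (Catoni, 2012; Devroye *et al.*, 2016) satisfy Gaussian tail *inequalities*. Our statement concerns the whole law.
- The closest earlier work that we know is Lou *et al.* (2024). They turn an observation from a *known* uniform, Erlang or Laplace location family into a Gaussian one, with an error that is exponentially small in the target variance. Here the law is unknown and the variance is efficient up to $1+\epsilon$. The clipped signed kernel in Section 3.6 is in the spirit of their method.

### 2.3 Oracle properties

Let independent units have sizes $n_i\ge n$ and laws $P_i$ in one of the three classes. Each unit randomizes independently. Define $\operatorname{err}^{(M)}$ as the squared Hellinger distance between the joint real and oracular laws, plus the probability that some $n_iV_i\not\preceq(1+\epsilon)\Sigma(P_i)$. Let $e_n$ be the relevant bound of Theorem 2.2.

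**Corollary 2.1 (Number of units).** *The summaries of Theorem 2.2 have $\operatorname{err}^{(M)}\le Me_n$. For the mean, in the setting of Theorem 2.3 with $n_i=n\to\infty$ and fixed $\epsilon\in(0,1]$:*

- *On $\mathcal P_r$, the worst-case joint error can tend to zero if and only if $M=o(n^{r-2})$.*
- *On $\mathcal W_a$ and $\mathcal B$, the largest admissible $\log M$ has order $n^{a/(a+2)}$ and $n$, respectively.*

Now suppose that $\vartheta_i=(\beta,\alpha_{L_i})=A_i\omega$. Here $\omega$ stacks $\beta$ and the subgroup effects, and $A_i$ encodes the label $L_i$. Define
$$G=\sum_iA_i^\top V_i^{-1}A_i,\qquad \widehat\omega_{\rm OR}=G^{-1}\sum_iA_i^\top V_i^{-1}T_i,\qquad \Gamma=\Big(\sum_in_iA_i^\top\Sigma(P_i)^{-1}A_i\Big)^{-1}.$$
The matrix $\Gamma$ is the covariance bound for optimally weighted estimating equations on the IPD, with known labels.

**Corollary 2.2 (Oracle inference).** *Use the summaries of Theorem 2.2, and put $\delta=\sqrt{Me_n}$.*

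1. *The law of $G^{1/2}(\widehat\omega_{\rm OR}-\omega)$ is within $\delta$ of $\mathcal N(0,I)$ in total variation, whatever the number of subgroups.*
2. *With probability at least $1-\delta^2$, $G^{-1}\preceq(1+\epsilon)\Gamma$.*
3. *Let $t=C\sqrt{\log(Mn)/n}$ with $C$ large, and suppose that distinct $\alpha_s$ are more than $4t$ apart. Link two units when the $\theta$-parts of their $T_i$ are within $2t$. This recovers the subgroups, and hence $\widehat\omega_{\rm OR}$, with probability at least $1-\delta-\delta^2-1/n$.*

With random effects, Theorem 2.2 and the bound in Corollary 2.1 apply conditionally on the $u_i$, provided the conditional laws lie in the class.

## 3 Proofs

### 3.1 The pilot

Put
$$\eta=c_0\epsilon,\qquad \ell=\eta^3n/B^2,\qquad k=\lceil B^2/\eta^2\rceil,\qquad m=\lceil\eta n\rceil .$$
The small constant $c_0$ is chosen last, and no constant in Sections 3.1–3.4 depends on it. We may assume $\ell\ge1$, since otherwise Theorem 2.1 is trivial. Then
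$$m,k\le2\eta n,\qquad B/\eta\le\sqrt k\le2B/\eta.$$
Write $t_j=\mathsf E[H^j;H>B]$. By hypothesis $t_2\le\eta$, so $t_1\le\eta/B$. Let $\bar\psi=\psi\,1\{H\le B\}$.

Let $\mathbb P_m$ be the empirical law of the first $m$ observations, and let $\theta_0$ minimize $|\mathbb P_m\bar\psi(\cdot,\theta)|$ over $\Theta$. Put
$$J_0=\mathbb P_m\nabla\bar\psi(\cdot,\theta_0),\qquad \Omega_0=\mathbb P_m\bar\psi\bar\psi^\top(\cdot,\theta_0),\qquad \Sigma_0=J_0^{-1}\Omega_0J_0^{-\top}.$$
Let $\mathcal G$ be the event that, uniformly on $\Theta$,
$$|(\mathbb P_m-P)\bar\psi|+\|(\mathbb P_m-P)\nabla\bar\psi\|\le\eta/B,\qquad \|(\mathbb P_m-P)\bar\psi\bar\psi^\top\|\le\eta .$$

We use Bernstein's inequality in Hilbert space (Pinelis, 1994). The average of $m$ i.i.d. centered vectors, with norm at most $b$ and second moment at most $\sigma^2$, exceeds $t$ in norm with probability at most $2\exp\{-mt^2/(2\sigma^2+2bt)\}$.

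Apply it in the space of holomorphic functions in $L^2(\Theta^\rho)$, whose norm controls values and gradients on $\Theta$. For $\bar\psi$ take $(b,\sigma^2,t)=(CB,C,c\eta/B)$. For $\bar\psi\bar\psi^\top$ take $(CB^2,CB^2,c\eta)$. This gives $\Pr(\mathcal G^c)\le4e^{-c\ell}$.

On $\mathcal G$, comparing $\theta_0$ with $\vartheta$ gives $|P\bar\psi(\cdot,\theta_0)|\le t_1+2\eta/B\le 3\eta/B$. Then (C2) and Cauchy's estimates give
$$|\theta_0-\vartheta|+\|J_0-J\|\le C\eta/B,\qquad\|\Omega_0-\Omega\|\le C\eta. \tag{1}$$
So on $\mathcal G$ the singular values of $J_0$ and $\Omega_0$ lie in a fixed compact subinterval of $(0,\infty)$. If they do not, the unit reports $(0,I)$.

Otherwise define
$$\zeta(x,u)=-\Sigma_0^{-1/2}J_0^{-1}\bar\psi(x,\theta_0+\Sigma_0^{1/2}u)=\sum_\gamma\zeta_\gamma(x)u^\gamma,\qquad \xi=\zeta_0,$$
where $\gamma$ runs over multi-indices. Cauchy's estimates give $|\zeta_\gamma|\le C^{1+|\gamma|}H1\{H\le B\}$. On $\mathcal G$ the true law belongs to the class $\mathcal L$ of laws satisfying
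$$\mathsf EH^2\le K,\quad \sqrt k\,|\mathsf E\xi|\le C_1,\quad \|\mathsf E\xi\xi^\top-I\|\le C_1\eta,\quad \|\mathsf E\nabla_u\zeta(X,0)+I\|\le C_1\eta. \tag{2}$$

We now condition on a pilot sample in $\mathcal G$, and imagine an unlimited supply of fresh observations. The procedures below use the pilot but not $P$. All bounds are uniform over $P\in\mathcal L$.

### 3.2 Functionals that can be simulated

The *cost* of a procedure is the number of observations it uses, divided by $k$. Call $u:\mathcal L\to[-1,1]$ *cheap* if some procedure has a $[-1,1]$-valued output with mean $u(P)$, and
$$\mathsf E\exp(s_0\cdot\text{cost})\le2\qquad\text{for all }P\in\mathcal L.$$
Here $s_0>0$ is a small absolute constant.

We use Theorem 1 of Nacu and Peres (2005). From independent coins of unknown bias $q\in[0,1/4]$, one can produce a coin of bias exactly $2q$. The number of flips has an exponential tail, uniformly in $q$.

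**Lemma 3.1.** *If $|f|\le1$, and $k\mathsf Ef^2\le1$ and $k|\mathsf Ef|\le1$ on $\mathcal L$, then $k\mathsf Ef/12$ is cheap.*

*Proof.* Let $W_j=f(X_1)+\dots+f(X_j)$ and $\tau=k\wedge\min\{j:|W_j|>5\}$. Then $|W_\tau|\le6$. Put $q=1-\mathsf E\tau/k$. Wald's identity gives
$$\mathsf EW_\tau=(1-q)\,k\mathsf Ef.$$
Kolmogorov's inequality gives $q\le\Pr(\tau<k)\le1/16$.

One run of the walk yields a $q$-coin: report heads if an independent uniform element of $\{1,\dots,k\}$ exceeds $\tau$. So we can also make $2q$-coins. Draw $j\ge0$ with probability $2^{-j-1}$, and flip $j$ of these. They are all heads with probability
$$\sum_j2^{-j-1}(2q)^j=\frac1{2(1-q)}.$$
Multiply the indicator of this event by an independent copy of $W_\tau/6$. The mean is $k\mathsf Ef/12$. Each walk costs at most one, and the number of walks has a uniform exponential tail. ∎

A *block sum* is
$$S=k^{-1/2}\sum_{j\le N}\xi(X_j),\qquad N\sim\text{Poisson}(k).$$
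For measurable $|g|\le1$, the functional $\mathsf Eg(S)$ is also cheap, because $\mathsf Ee^{sN/k}\le\exp(e^s-1)$.

Let $\mathcal A$ be the commutative Banach algebra of formal series $F=\sum_\nu c_\nu u^\nu$ in these two kinds of cheap functionals. The coefficients are complex, and the norm is
$$\|F\|_{\mathcal A}=\sum_\nu|c_\nu|2^{|\nu|}<\infty.$$
Evaluation at $P\in\mathcal L$ is a homomorphism, and $|F(P)|\le\|F\|_{\mathcal A}$. We say that a functional has *size at most $b$* if it is the evaluation of an element of norm at most $b$. Two rules follow.

- **Rule A.** If $\sup|f|$, $(k\mathsf Ef^2)^{1/2}$ and $k|\mathsf Ef|$ are all at most $b$ on $\mathcal L$, then $k\mathsf Ef$ has size at most $24b$. This is Lemma 3.1.
- **Rule B.** If a real functional $F$ has size at most one, we can flip a coin of bias $(1+F(P))/2$ with $\mathsf E\exp(s_0\cdot\text{cost})\le2$.

To prove Rule B, choose the monomial $\nu$ with probability $|c_\nu|$, and output $0$ with the remaining probability. Multiply independent outputs for its $|\nu|$ factors, and multiply by $\operatorname{Re}c_\nu/|c_\nu|$. The result lies in $[-1,1]$ and has mean $F(P)$, so it can be randomized into the desired coin. The exponential moment of the cost is at most $1+\sum|c_\nu|2^{|\nu|}\le2$.

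Rule A, (2) and $B/\sqrt k\le\eta$ give the following entrywise bounds.

| Functional | Function $f$ in Rule A | Size at most |
|---|---|---|
| $\mu=\sqrt k\,\mathsf E\xi$ | $\xi/\sqrt k$ | $C$ |
| $D=\mathsf E\xi\xi^\top-I$ | $(\xi\xi^\top-I)/k$ | $C\eta$ |
| $m_\gamma=k^{1-\lvert\gamma\rvert/2}\mathsf E\xi^\gamma$, $\lvert\gamma\rvert\ge3$ | $(\xi/\sqrt k)^\gamma$ | $C(C\eta)^{\lvert\gamma\rvert-2}$ |
| $D'=\mathsf E\nabla_u\zeta(X,0)+I$ | $(\nabla_u\zeta(\cdot,0)+I)/k$ | $C\eta$ |
| $\mathsf E\zeta_\gamma$, $\lvert\gamma\rvert\ge2$ | $\zeta_\gamma/k$ | $C^{\lvert\gamma\rvert}$ |

In the second and third rows we bound all but two factors of $\xi$ by $CB$, and use $\mathsf E|\xi|^2\le C$.

### 3.3 The root and an Edgeworth expansion

**Lemma 3.2.** *There is $h\in\mathcal A^d$, with real coefficients and $\|h-\mu\|_{\mathcal A}\le C\eta$, such that*
$$\bar\vartheta=\theta_0+\Sigma_0^{1/2}h(P)/\sqrt k$$
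*solves $\mathsf E\bar\psi(X,\bar\vartheta)=0$ for every $P\in\mathcal L$.*

*Proof.* The equation $\sqrt k\,\mathsf E\zeta(X,h/\sqrt k)=0$ reads
$$h=\mu+D'h+\sum_{|\gamma|\ge2}k^{(1-|\gamma|)/2}(\mathsf E\zeta_\gamma)h^\gamma .$$
On the unit ball around $\mu$ in $\mathcal A^d$, the last two terms have norm and Lipschitz constant at most $C\eta$, since $k^{-1/2}\le\eta$. Apply the contraction principle, starting from $\mu$, and evaluate at $P$. ∎

Let $\phi$ be the standard normal density on $\mathbb R^d$. Then
$$\phi(y-h)=\phi(y)e^{\lambda_y},\qquad \lambda_y=y^\top h-h^\top h/2,\qquad \|\lambda_y\|_{\mathcal A}\le\Lambda(y):=C_2(1+|y|).$$
Let $\varrho$ be the density of $Y=S+\sqrt\eta Z$, where $Z\sim\mathcal N(0,I)$ is independent of $S$.

**Lemma 3.3.** *For every $y$, the functional $F_y=\varrho(y)/\phi(y-h)-1$ has size at most*
$$\bar w(y)=C_3\{\eta(1+|y|)^3+\eta^2e^{\Lambda(y)}/\phi(y)\},\qquad C_3\ge1.$$

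*Proof.* Since $S$ is compound Poisson, $\mathsf Ee^{it^\top Y}=\exp\{it^\top h-|t|^2/2+R(t)\}$, where
$$R(t)=it^\top(\mu-h)-\tfrac12t^\top(D+\eta I)t+\sum_{|\gamma|\ge3}m_\gamma\frac{(it)^\gamma}{\gamma!}.$$
Let $R_3$ collect the terms of degree at most three. Its coefficients have norm at most $C\eta$. For $|t|\le c_2/\eta$, with $c_2$ small, the table gives
$$\|R-R_3\|_{\mathcal A}\le C\eta^2|t|^4,\qquad \|R\|_{\mathcal A}\le\min\{C\eta(1+|t|)^3,\;1+|t|^2/8\}.$$
Hence, in that range,
$$\|e^R-1-R_3\|_{\mathcal A}\le C\eta^2(1+|t|)^6e^{|t|^2/8}.$$
Also $\|e^{it^\top h}\|_{\mathcal A}\le e^{C|t|}$ for all $t$.

The inverse Fourier transform of $e^{it^\top h-|t|^2/2}(1+R_3)$ is $\phi(y-h)\{1+p(y-h)\}$. Here $p$ is a cubic polynomial whose coefficients have norm at most $C\eta$. Its difference from $\varrho(y)$ has three parts.

1. The integral over $|t|\le c_2/\eta$ involving $e^R-1-R_3$. It has size at most $C\eta^2$ by the last display.
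2. The integral of the approximating transform over $|t|>c_2/\eta$. It has size at most $C\int_{|t|>c_2/\eta}(1+|t|)^3e^{C|t|-|t|^2/2}dt\le C\eta^2$.
3. The integral of the true transform over $|t|>c_2/\eta$. It equals $\mathsf Eg_y(S)$, where
$$g_y(s)=(2\pi)^{-d}\int_{|t|>c_2/\eta}e^{it^\top(s-y)-\eta|t|^2/2}\,dt .$$
This function is real, and $|g_y|\le C\eta^{-d/2}e^{-c/\eta}\le C\eta^2$. So this part too has size at most $C\eta^2$.

Now divide by $\phi(y-h)$. Its reciprocal has size at most $e^{\Lambda(y)}/\phi(y)$, and $p(y-h)$ has size at most $C\eta(1+|y|)^3$. ∎

All these representations are explicit, and are measurable in $y$ and in the pilot.

### 3.4 Exact normal draws

**Lemma 3.4.** *There is a procedure whose output has law exactly $\mathcal N(h(P),I)$ for every $P\in\mathcal L$. It uses one block sum and an additional cost $\mathsf R$, with $\mathsf Ee^{s_1\mathsf R}\le1+C\eta$ for a constant $s_1>0$.*

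*Proof.* Put $w=\min(1,2\bar w)$, so that $w\ge\eta$. Apply $\min(1,x)\le\sqrt x$ to the second term of $2\bar w$. This gives
$$\int we^{3\Lambda}\phi\le C\eta\int\big\{(1+|y|)^3\phi+e^{\Lambda/2}\sqrt\phi\big\}e^{3\Lambda}\le C\eta. \tag{3}$$

*First attempt.* Draw $Y$, and output it with probability $1-w(Y)$. The density still to be supplied is
$$\phi(y-h)-(1-w(y))\varrho(y)=w(y)(1+D_y)\,\phi(y-h), \tag{4}$$
where $D_y=-(1-w(y))F_y/w(y)$. If $w(y)=1$, then $D_y=0$. Otherwise $w(y)=2\bar w(y)$. In both cases $D_y$ has size at most $1/2$.

So (4) is positive. Its integral is the probability that the first attempt fails. By $w\ge\eta$ and (3), this probability lies between $\eta/2$ and $C\eta$.

*Repair.* If the first attempt fails, repeat the following trial with fresh observations until it accepts.

1. Propose $y$ from the known density proportional to $we^\Lambda\phi$.
2. Flip a Poisson$(2\Lambda(y))$ number of coins of bias $\{1+\lambda_y/\Lambda(y)\}/2$.
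3. Flip one coin of bias $(1+D_y)/2$.
4. Accept $y$ if all the coins are heads.

Rule B supplies the coins. Given $y$, the acceptance probability is $e^{\lambda_y-\Lambda(y)}(1+D_y)/2$. So an accepted value has density proportional to (4). Together with the first attempt, the output has density exactly $\phi(y-h)$.

*Cost.* By (3), a trial accepts with probability
$$\pi_0\ge\frac{\eta/2}{2\int we^\Lambda\phi}\ge c.$$
By Rule B and (3), its cost $\mathsf C$ satisfies
$$\mathsf Ee^{s_0\mathsf C}\le\frac{2\int we^{3\Lambda}\phi}{\int we^{\Lambda}\phi}\le C.$$
By Jensen's inequality, we can choose a constant $s_1$ with $\mathsf Ee^{s_1\mathsf C}\le1+\pi_0/3$. The total cost of the trials then has exponential moment
$$\frac{\mathsf E[e^{s_1\mathsf C};\text{accept}]}{1-\mathsf E[e^{s_1\mathsf C};\text{reject}]}\le\frac{4\pi_0/3}{2\pi_0/3}=2 .$$
A repair occurs with probability at most $C\eta$, which proves the bound on $\mathsf R$. ∎

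### 3.5 Proof of Theorem 2.1

Run Lemma 3.4 independently $L=\lfloor(1-C_4\eta)n/k\rfloor$ times, with $C_4$ fixed below. Let $\bar Y$ be the average output. Report
$$T=\theta_0+\Sigma_0^{1/2}\bar Y/\sqrt k,\qquad V=\Sigma_0/(Lk).$$
If the runs do not finish within the available $n-m$ observations, report $T=0$ with the same $V$. With unlimited data, $T$ would be exactly $\mathcal N(\bar\vartheta,V)$ given the pilot.

The first attempts use a Poisson$(Lk)$ number of observations. This exceeds $(1+\eta)Lk$ with probability at most $e^{-\eta^2Lk/3}$. The repair costs $\mathsf R_j$ are i.i.d., so for a large constant $C_5$,
$$\Pr\Big(\sum_{j\le L}\mathsf R_j>C_5\eta L\Big)\le(1+C\eta)^Le^{-s_1C_5\eta L}\le e^{-\eta L}.$$
Take $C_4=C_5+3$, so that $m+(1+\eta+C_5\eta)Lk\le n$. Since $k\le2\eta n$, we have $Lk\ge(1-C\eta)n\ge n/2$ and $\eta L\ge\ell/4$. Thus the data run out with probability at most $2e^{-c\ell}$.

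By (1), on $\mathcal G$ we have $cI\preceq nV\preceq(1+C\eta)\Sigma(P)$. For small $c_0$ the right side is at most $(1+\epsilon)\Sigma(P)$.

By (C2) and Lemma 3.2,
$$\kappa|\bar\vartheta-\vartheta|\le|\mathsf E\psi(X,\bar\vartheta)|=|\mathsf E[\psi(X,\bar\vartheta);H>B]|\le t_1. \tag{5}$$
Now use $d_H^2\{\mathcal N(x,V),\mathcal N(x',V)\}\le|V^{-1/2}(x-x')|^2/4$. Given a pilot in $\mathcal G$, the squared Hellinger distance from the law of $T$ to $\mathcal N(\vartheta,V)$ is at most $Ce^{-c\ell}+Cnt_1^2$.

Finally, $V$ is a function of the pilot. Averaging over the pilot, and adding $3\Pr(\mathcal G^c)$, proves the theorem. ∎

### 3.6 Proof of Theorem 2.2

We may assume that $n$ is large in the first two cases. For $\mathcal B$, take $B=K$ in Theorem 2.1. For $\mathcal W_a$, take $B=n^{1/(a+2)}$ and use $t_1\le t_2\le Ce^{-B^a/2}$.

For $\mathcal P_r$, truncation alone loses a logarithmic factor, so we also correct its bias. Put
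$$g=\min\Big\{\frac1{2r},\frac{r-2}{4r}\Big\},\qquad B=n^{1/2-g}.$$
Since $t_1\le KB^{1-r}$ and $t_2\le KB^{2-r}$, this choice gives
$$nt_1^2+t_2^{r/2}+\sqrt n\,t_1/B\le Cn^{1-r/2}. \tag{6}$$

Reserve $n'=\lceil\epsilon n/8\rceil$ observations. Apply the construction of Theorem 2.1 to the others, with $\epsilon/8$ in place of $\epsilon$, and call the result $(T_0,V_0)$. The pilot fails, or the data run out, with probability $O(\exp\{-cn^{2g}\})$. Condition on a pilot in $\mathcal G$.

*The bias.* Define
$$b=-J_0^{-1}\mathsf E[\psi(X,\theta_0);H>B].$$
Taylor's formula and (5) give
$$J(\bar\vartheta-\vartheta)=\mathsf E[\psi(X,\bar\vartheta);H>B]+O(t_1^2).$$
By (1) and Lemma 3.2, both $\|J_0-J\|$ and $|\theta_0-\bar\vartheta|$ are $O(1/B)$. Also $t_1\le1/B$. Therefore
$$|\bar\vartheta+b-\vartheta|\le Ct_1/B. \tag{7}$$

*Its estimate.* Let $\widehat b$ be the empirical version of $b$ on the reserved observations. Put
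$$V_1=\epsilon V_0/8,\qquad U=V_1^{-1/2}\widehat b,\qquad \bar U=\mathsf EU=V_1^{-1/2}b.$$
By (6), $|\bar U|^2\le Cnt_1^2\le Cn^{1-r/2}$.

Rosenthal's (1970) inequality bounds the $r$-th absolute moment of a sum of independent centered variables. Up to a constant, the bound is the sum of their $r$-th absolute moments plus the $r/2$-th power of the total variance. With (6) it gives
$$\mathsf E|U|^r\le C\big(n^{1-r/2}+t_2^{r/2}+|\bar U|^r\big)\le Cn^{1-r/2}.$$

*The correction.* Let $\chi$ clip a real number to $[-1/2,1/2]$. Given $U$, draw $W$ from the density $\phi(v)\{1+\chi(U^\top v)\}$, which integrates to one because $\chi$ is odd. Report
$$T=T_0+V_1^{1/2}W,\qquad V=V_0+V_1.$$
Given the pilot, $W$ is independent of $T_0$. Its density is $\phi(v)\{1+\mathsf E\chi(U^\top v)\}\ge\phi(v)/2$.

Since $|\chi(x)-x|\le2^{r-1}|x|^r$ and $|\bar U|\le1$,
$$\Big|1+\mathsf E\chi(U^\top v)-\frac{\phi(v-\bar U)}{\phi(v)}\Big|\le C|v|^r\mathsf E|U|^r+C|\bar U|^2(1+|v|)^2e^{|v|}.$$
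For densities $f_1,f_2$ we have $d_H^2\le\int(f_1-f_2)^2/f_1$. So the law of $W$ is within squared Hellinger distance $Cn^{2-r}$ of $\mathcal N(\bar U,I)$.

It follows that the law of $T$ is within $Cn^{2-r}$ of $\mathcal N(\bar\vartheta+b,V)$. By (6) and (7), the latter is within $Cn^{2-r}$ of $\mathcal N(\vartheta,V)$. Moreover,
$$nV\preceq\frac{(1+\epsilon/8)^2}{1-\epsilon/4}\,\Sigma(P)\preceq(1+\epsilon)\Sigma(P).$$
Averaging over the pilot completes the proof. ∎

### 3.7 Proof of Theorem 2.3

We use a rare contamination, as in Bahadur and Savage (1956). Let $P_0$ be uniform on $\{-1,1\}$. Let $P_1=(1-\pi)P_0+\pi\delta_B$, with $n\pi\le1/4$. The two means are $0$ and $\pi B$, and $\Sigma(P_0)=1$. Put
$$\delta^2=\max_{j=0,1}\operatorname{err}_\epsilon(P_j),\qquad s=\pi B\sqrt{\frac n{1+\epsilon}},\qquad y=\frac{4n\pi}{s}=\frac{4\sqrt{(1+\epsilon)n}}B .$$
We may assume $\delta\le1$.

Under each law, $(T-\vartheta)/\sqrt V$ is within $\delta$ of $\mathcal N(0,1)$ in total variation. On the event $\{T/\sqrt V\le-y,\ nV\le1+\epsilon\}$, we have $(T-\pi B)/\sqrt V\le-y-s$. Also $P_1^n\ge(1-n\pi)P_0^n$ as measures. With $\Phi$ the normal distribution function, these three facts give
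$$\Phi(-y-s)+\delta\ge(1-n\pi)\{\Phi(-y)-2\delta\}.$$
But $\Phi(-y-s)\le e^{-sy}\Phi(-y)$, and $e^{-sy}=e^{-4n\pi}\le1-2n\pi$. Hence
$$3\delta\ge n\pi\,\Phi\big(-4\sqrt{(1+\epsilon)n}/B\big).$$

It remains to choose $B$ and $\pi$:

- For $\mathcal P_r$, take $B=\sqrt n$ and $\pi=n^{-r/2}$.
- For $\mathcal W_a$, take $B=n^{1/(a+2)}$ and $\pi=\exp\{-(B+2)^a\}$.
- For $\mathcal B$, take $B=1$ and $\pi=1/(4n)$.

For large $n$ and $K$, both laws lie in the stated class, and the three bounds follow. ∎

### 3.8 Proofs of the corollaries

*Corollary 2.1.* The affinity $1-d_H^2/2$ is multiplicative over independent units. So is the probability that no unit violates its variance bound. With $E=\sum_i\operatorname{err}_\epsilon(P_i)$, this gives
$$1-e^{-E/2}\le\operatorname{err}^{(M)}\le E.$$
Use Theorem 2.2 on the right. On the left, give each unit its unfavorable law from Theorem 2.3. ∎

*Corollary 2.2.* For oracular summaries, $G^{1/2}(\widehat\omega_{\rm OR}-\omega)$ is exactly standard normal given the $V_i$. The real summaries are within $\delta$ of these in total variation, which proves part 1.

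Part 2 follows by inverting and summing the bounds on the $V_i$.

For part 3, the $V_i$ have the same law in both models. In the oracular model, a Gaussian union bound gives $\max_i|T_i-\vartheta_i|\le t$ with probability at least $1-\delta^2-1/n$. On this event the linking rule is correct. Passing to the real summaries costs at most $\delta$. ∎

## 4 Discussion

- The familiar condition $M=o(n)$ is the case $r=3$ of the threshold $M=o(n^{r-2})$. With a suitable report, the tails alone decide how many units can be treated as Gaussian.
- The lower bounds concern joint normality of the reports. A particular downstream task may need less. For instance, plain averaging estimates a common mean for every $M$.
- The results require i.i.d. observations within units, a fixed dimension and an analytic estimating function. Fixed designs, serial dependence and quantiles are not covered.
- The rates are sharp in $n$ for fixed $\epsilon$, up to the constant in the exponent for $\mathcal W_a$ and $\mathcal B$. We have not determined the optimal dependence on $\epsilon$.
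- The summary is randomized, and the constants in the proof are large. We make no claim about its performance at small $n$.

## Selected References

Abramovitch, L. and Singh, K. (1985) Edgeworth corrected pivotal statistics and the bootstrap. *Annals of Statistics*, **13**, 116–132.

Bahadur, R. R. and Savage, L. J. (1956) The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, **27**, 1115–1122.

Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006) Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *Journal of the Royal Statistical Society: Series B*, **68**, 333–382.

Catoni, O. (2012) Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **48**, 1148–1185.

Chamberlain, G. (1987) Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*, **34**, 305–334.

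Cheng, C.-W. (2016) Two-layer heterogeneity model for massive data. Talk on joint work with G. Cheng, BaT Group Meeting, August 9.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016) Sub-Gaussian mean estimators. *Annals of Statistics*, **44**, 2695–2725.

Hall, P. (1992) *The Bootstrap and Edgeworth Expansion*. Springer.

Katz, M. L. (1963) Note on the Berry–Esseen theorem. *Annals of Mathematical Statistics*, **34**, 1107–1108.

Keane, M. S. and O'Brien, G. L. (1994) A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, **4**, 213–219.

Lin, D. Y. and Zeng, D. (2010) On the relative efficiency of using summary statistics versus individual-level data in meta-analysis. *Biometrika*, **97**, 321–332.

Liu, D., Liu, R. Y. and Xie, M. (2015) Multivariate meta-analysis of heterogeneous studies using only summary statistics: Efficiency and robustness. *Journal of the American Statistical Association*, **110**, 326–340.

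Lou, M., Bresler, G. and Pananjady, A. (2024) Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Ma, S. and Huang, J. (2016) A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association*. doi:10.1080/01621459.2016.1148039.

Nacu, Ş. and Peres, Y. (2005) Fast simulation of new coins from old. *Annals of Applied Probability*, **15**, 93–115.

Pinelis, I. (1994) Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, **22**, 1679–1706.

Rosenblatt, J. D. and Nadler, B. (2016) On the optimality of averaging in distributed statistical learning. *Information and Inference*, **5**, 379–404.

Rosenthal, H. P. (1970) On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, **8**, 273–303.

Tang, L., Zhou, L. and Song, P. X.-K. (2016) Method of divide-and-combine in regularised generalised linear models for big data. arXiv:1611.06208.
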